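# Two Is the Critical Network Dimension for Distributed Least Squares with Bounded State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which bounded-degree networks can solve a dense least squares problem when each agent knows at most one matrix entry and controls a bounded number of scalar states. Known algorithms of this kind assume a network that mirrors the rows and columns of the matrix. We show that the deciding property is instead isoperimetric. Firstly, for every time-invariant linear algorithm with bounded state, the agents holding the entries must satisfy an isoperimetric inequality of dimension two. Secondly, on every network of $N$ agents that satisfies such an inequality in some dimension above two, a square system with $(1-\varepsilon)N$ entries can be solved with a number of states per agent independent of $N$. The algorithm needs no tuning, converges exponentially from any initial state, and reveals whether the solution is exact. In particular, the threshold for vertex-transitive networks lies at diameter $N^{1/2}$.

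**Index Terms:** Distributed algorithms, least squares, state dimension, isoperimetric inequality, multi-agent networks.

## I. Introduction

The main reason to solve $Ax=b$ over a multi-agent network is that no agent can hold the whole problem. Ideally, a larger problem should require more agents but no larger agents. The number of states controlled by each agent is therefore a basic measure of a distributed solver.

In the consensus-based algorithms for exact solutions [1] and least squares solutions [2], [3], each agent knows complete rows and estimates the whole unknown vector. Its state thus grows with the problem. Periodic scheduling shortens the messages, but each agent still stores a full estimate [4].

Wang, Mou and Anderson removed this growth for solvable equations, using one entry of $A$ and two scalar states per agent [5], [6]. Huang and Meng obtained least squares solutions with three scalar states per agent [7]. Their single-layered algorithm assumes that the agents of each row, and those of each column, induce a connected subgraph. The block method of Pham and Ahn makes the same assumption [8], and the double-layered algorithms of [6], [7] use relays that collect the states of a whole cluster. These assumptions are restrictive. For an $m\times n$ matrix, connected rows and columns need $2mn-m-n$ links among $mn$ agents, which excludes every network of degree three once $m,n\ge5$. These works leave open which networks admit a bounded-state solver at all.

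Related questions arise in other fields. Rank bounds on information transfer go back to Abelson [9], and Ballard et al. use small-set expansion to bound contention in matrix computations from below [10]. General routing theorems give upper bounds that lose powers of $\log N$ [11], [12], so they do not yield bounded state. In graph theory, a family of pairwise touching connected sets is called a bramble. Treewidth $w$ gives a bramble of bounded congestion and order about $\sqrt w$ [13], [14], and bounded-degree expanders have complete minors of order $\sqrt N$ [15]. We need order $\sqrt N$ on networks whose treewidth may barely exceed $\sqrt N$.

The objective of this paper is to locate the boundary between networks that admit bounded-state solvers and networks that do not. There are three contributions.

(1) We prove a necessary condition. Under a solver with $d$ states per agent for square systems, any cut with at least $s$ entries on each side has at least $\sqrt{s/2}/d$ links (Theorem 2).

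(2) Our main result is a converse. Suppose that $\sqrt s$ can be replaced by $s^\alpha$, for some $\alpha>1/2$, on a set containing a fixed fraction of the agents. Then a bounded-state solver exists, with entries on all but an $\varepsilon$ fraction of that set (Theorems 1 and 3). No grid, product structure or symmetry is assumed, and no logarithm is lost.

(3) For vertex-transitive networks, we reduce the question to the diameter. Diameter at most $N^{1/2-\eta}$, with $\eta>0$ fixed, is sufficient, and diameter $O(N^{1/2}\log N)$ is necessary (Corollary 2).

Section II formulates the problem. Section III gives the algorithm and the lower bound for a given placement of the entries. Section IV constructs placements on general networks, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries and Problem Formulation

The network $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $N$ agents and maximum degree at most $\Delta$. The neighbors of agent $v$ form the set $\mathcal N_v$. For $S\subseteq\mathcal V$, $\partial S$ is the set of edges with exactly one end in $S$. Logarithms are to base two, and $a_+=\max\{a,0\}$.

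Consider the equation
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\ b\in\mathbb R^m. \tag{1}$$
A least squares solution is a minimizer of $\|Ax-b\|^2$. The following fact is standard.

**Lemma 1.** A least squares solution of (1) always exists, and $x^*$ is one if and only if $A^T(Ax^*-b)=0$.

As in [7], write $b_i=\sum_j b_{ij}$. The scalars $A_{ij},b_{ij}$ are given to an agent $v_{ij}$, called their *host*, which must compute $x_j^*$. Different entries have different hosts. Put $b_v=b_{ij}$ if $v=v_{ij}$, and $b_v=0$ if $v$ is not a host.

**Definition 1.** A *solver of order $d$* consists of a choice of hosts and, for each $A$, dynamics
$$\dot s_v=\sum_{u\in\mathcal N_v\cup\{v\}}F_{vu}s_u+g_vb_v,\qquad s_v(0)=k_vb_v,\qquad o_v=c_v^Ts_v, \tag{2}$$
with $\dim s_v\le d$. For all data $(b_{ij})$, there must be a least squares solution $x^*$ such that $o_{v_{ij}}(t)\to x_j^*$ for all $i,j$.

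The single-layered algorithm of [7] has this form with $d=3$. The coefficients in (2) may depend on all of $A$, which strengthens the lower bound. Our algorithm will use only the local entry.

For $U\subseteq\mathcal V$ with $|U|\ge2$ and $0<\alpha\le1$, define
$$h_\alpha(U)=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\min\{|S\cap U|,|U\setminus S|\}^{\alpha}}{|\partial S|}. \tag{3}$$
A single vertex of $U$ shows that $h_\alpha(U)\ge1/\Delta$. An upper bound on $h_\alpha(U)$ is an isoperimetric inequality of dimension $1/(1-\alpha)$ for $U$. For example, $h_\alpha(\mathcal V)$ is bounded with $\alpha=1/2$ on square grids, $\alpha=2/3$ on three-dimensional grids, and $\alpha=1$ on expanders.

**Definition 2.** A sequence of networks with bounded degree and $N\to\infty$ is *scalable* if there are constants $d$ and $\kappa>0$ such that each member has a solver of order $d$ for $n\times n$ equations, for some $n$ with $n^2\ge\kappa N$.

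The problem is to decide which sequences are scalable.

## III. Distributed Algorithm and Lower Bound under a Given Placement

### A. Distributed algorithm

We let agents relay for rows and columns in which they hold no entry.

**Definition 3.** An $m\times n$ *layout* consists of vertex sets $\mathcal R_1,\dots,\mathcal R_m$ and $\mathcal C_1,\dots,\mathcal C_n$, each inducing a connected subgraph, and distinct hosts $v_{ij}\in\mathcal R_i\cap\mathcal C_j$. Its *congestion* is the largest number of these sets that contain one agent.

Agent $v$ controls scalars $x_{vj},z_{vj}$ for each $j$ with $v\in\mathcal C_j$, and $y_{vi},w_{vi}$ for each $i$ with $v\in\mathcal R_i$. Let $e_{vij}=1$ if $v=v_{ij}$, and $e_{vij}=0$ otherwise. The algorithm is
$$\begin{aligned}
\dot x_{vj}&=-\sum_{u\in\mathcal N_v\cap\mathcal C_j}(x_{vj}-x_{uj}+z_{vj}-z_{uj})-\sum_i e_{vij}A_{ij}y_{vi},\\
\dot z_{vj}&=\sum_{u\in\mathcal N_v\cap\mathcal C_j}(x_{vj}-x_{uj}),\\
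\dot y_{vi}&=-\sum_{u\in\mathcal N_v\cap\mathcal R_i}(y_{vi}-y_{ui}+w_{vi}-w_{ui})+\sum_j e_{vij}(A_{ij}x_{vj}-b_{ij}-y_{vi}),\\
\dot w_{vi}&=\sum_{u\in\mathcal N_v\cap\mathcal R_i}(y_{vi}-y_{ui}).
\end{aligned}\tag{4}$$

Let $L_c$ and $L_R$ be the block diagonal matrices formed from the Laplacians of the subgraphs induced by the $\mathcal C_j$ and the $\mathcal R_i$, respectively. Let $\hat A$ have the entry $A_{ij}$ in row $(v_{ij},i)$ and column $(v_{ij},j)$, and zeros elsewhere. Let $\Theta$ be the diagonal indicator matrix of the coordinates $(v_{ij},i)$, and let $\hat b$ carry $b_{ij}$ in these coordinates. In stacked variables, (4) becomes
$$\begin{bmatrix}\dot{\hat x}\\ \dot{\hat z}\\ \dot{\hat y}\\ \dot{\hat w}\end{bmatrix}=
\begin{bmatrix}-L_c&-L_c&-\hat A^T&0\\ L_c&0&0&0\\ \hat A&0&-L_R-\Theta&-L_R\\ 0&0&L_R&0\end{bmatrix}
\begin{bmatrix}\hat x\\ \hat z\\ \hat y\\ \hat w\end{bmatrix}-\begin{bmatrix}0\\0\\ \hat b\\0\end{bmatrix}. \tag{5}$$

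The following theorem is proved in Appendix A.

**Theorem 1.** Take any layout of congestion $\chi$, any data and any initial state. Under (4), all states converge exponentially, with
$$x_{vj}(t)\to x_j^*,\qquad y_{vi}(t)\to\tfrac1n(Ax^*-b)_i$$
for some least squares solution $x^*$. Hence (4) gives a solver of order $2\chi$, and $x^*$ is exact if and only if $\hat y(t)\to0$.

**Remark 1.** Algorithm (4) applies the integral consensus feedback of [16] to the row and column decomposition of [5]–[7]. The solvability test is that of [7]. The role of Theorem 1 is to reduce solver design to finding a layout of small congestion.

### B. Lower bound

The next theorem covers all solvers, including those whose states mix information from many rows and columns. Its proof is in Appendix B.

**Theorem 2.** Let $m\ge n$ and $mn\ge2$. If a solver of order $d$ has host set $U$, then
$$d\ge\sqrt{\frac{n}{2m}}\;h_{1/2}(U).$$

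**Remark 2.** The bound extends to time-invariant nonlinear rules of class $C^1$. Suppose that, for $A$ of full column rank, the initial state for $\hat b=0$ is an equilibrium. Suppose also that for small $\hat b$ the output error is at most $\epsilon(t)\|\hat b\|$, where $\epsilon(t)\to0$. Differentiating in $\hat b$ at zero gives a system (2) of the same order with the correct limit, to which Appendix B applies. The bound does not cover scheduled schemes that use one register for different quantities at different times.

## IV. Placement Design on General Networks

In this section, fix $U\subseteq\mathcal V$ and write $\nu=|U|\ge2$ and $h=h_\alpha(U)$.

### A. Spreading walks

We first convert (3) into walks that disperse over $s$ agents, at a cost that depends on $s$ and not on $N$. The following two lemmas are proved in Appendices C and D.

**Lemma 2.** Give the edges lengths $\ell(e)\ge0$, and let $1\le q\le\nu/2$ be an integer. Let $r(v)$ be the distance from $v$ to its $q$th nearest point of $U$. Then
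$$\sum_{u\in U}r(u)\le8hq^{1-\alpha}\log(2q)\sum_{e\in\mathcal E}\ell(e).$$

**Lemma 3.** Let $\theta>1-\alpha$. There is $C_0=C_0(\alpha,\theta,\Delta)$ such that, for each real $s\in[1,\nu]$, some random finite walk $W_s$ in $\mathcal G$ has the following properties.

(i) Its first and last vertices are each uniform on $U$.

(ii) Given its first vertex, it ends at any specified vertex with probability at most $1/s$.

(iii) It visits any specified vertex with probability at most $C_0hs^\theta/\nu$.

### B. Layout construction

Rows and columns will be assembled from branching walks. Fix $\gamma>2$, a positive integer $M$ and $k=2^J$, with $Mk^\gamma\le\nu$. An *$M$-tree* is the following random image of the complete binary tree with $k$ leaves, where leaves have height zero. The root is uniform on $U$. Each node of height $l<J$ is reached from its parent by an independent copy of $W_s$ with $s=M2^{\gamma l}$, conditioned to start at the parent. By Lemma 3(i), every node is uniform on $U$, and each walk has the unconditioned law of its $W_s$.

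The next lemma, proved in Appendix E, limits repeated meetings between two such trees.

**Lemma 4.** Let $\Sigma$ be a family of disjoint $M$-element subsets of $U$, and let $\xi(\sigma)$ count the leaves of an $M$-tree in $\sigma\in\Sigma$. Put $\varphi=\mathbb E\xi(\sigma)=kM/\nu$ and $\Gamma(\sigma,\sigma')=\mathbb E[\xi(\sigma)\xi(\sigma')]$. Then
$$\sum_{\sigma'\in\Sigma}\Gamma(\sigma,\sigma')\le k\varphi,\qquad \sum_{\sigma'\in\Sigma}\Gamma(\sigma,\sigma')^2\le C_1^2\varphi^2,$$
where $C_1=1+\sum_{l\ge0}2^{(1-\gamma/2)l}<\infty$.

We can now state the main result, whose proof is in Appendix F.

**Theorem 3.** Let $1/2<\beta<\alpha\le1$ and $0<\varepsilon<1$. There is $C=C(\alpha,\beta,\varepsilon,\Delta)$ with the following property. For every network, every $U$, and all $m,n\le\nu^\beta$ with $mn\le(1-\varepsilon)\nu$, there is an $m\times n$ layout with hosts in $U$ and congestion at most
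$$C\big(h_\alpha(U)+\log(N/\nu)\big).$$

The layout does not depend on $A$ or $b$. For square systems the condition $n\le\nu^\beta$ is automatic, so Theorems 1–3 give the following threshold.

**Corollary 1.** Consider a sequence of bounded-degree networks with $N\to\infty$.

(i) If it is scalable, then its members contain sets $U$ with $|U|=\Omega(N)$ and $h_{1/2}(U)=O(1)$.

(ii) If its members contain sets $U$ with $|U|=\Omega(N)$ and $h_\alpha(U)=O(1)$ for a fixed $\alpha>1/2$, then it is scalable. Moreover, for each $\varepsilon>0$, bounded order suffices for all $n$ with $n^2\le(1-\varepsilon)|U|$.

**Remark 3.** The exponent $1/2$ enters the construction through two series. Repeated meetings are summable over scales when $\gamma>2$. Traffic is summable over scales when $\gamma\theta<1$. With $\theta>1-\alpha$, both can hold exactly when $\alpha>1/2$. A first family of trees then serves most row–column pairs. Further families, which are ever sparser and meet in ever larger connected sets, serve the rest.

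**Remark 4.** Several ingredients have precedents. Brambles are sampled from concurrent flows in [13]. A random walk is supplemented by paths to the sets it misses in [15]. A loss of $\log q$ in place of $\log N$, as in Lemma 2, occurs in Lee's work on partitioning graphs into small pieces [17]. Multiscale randomness and second moments control path intersections in [18].

### C. Examples

Corollary 1 applies with $U=\mathcal V$ to every sequence of bounded-degree expanders. This includes expanders of degree three, which cannot satisfy the assumption of [7]. For symmetric networks, the following criterion is proved in Appendix G.

**Corollary 2.** Consider a sequence of vertex-transitive networks with bounded degree and $N\to\infty$.

(i) If $\operatorname{diam}\mathcal G\le N^{1/2-\eta}$ for a fixed $\eta>0$, then for each $\varepsilon>0$ there are solvers of bounded order for all $n\times n$ equations with $n^2\le(1-\varepsilon)N$.

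(ii) If the sequence is scalable, then $\operatorname{diam}\mathcal G=O(N^{1/2}\log N)$.

Neither exponent in Corollary 1 can be moved past $1/2$. Square grids are scalable by [7], yet any set $U$ in them can be halved by cutting $O(\sqrt N)$ edges. Thus no exponent above $1/2$ is necessary. For $\alpha<1/2$, tori with sides of order $N^\alpha$ and $N^{1-\alpha}$ have bounded $h_\alpha(\mathcal V)$, but are not scalable by Corollary 2(ii). Thus no exponent below $1/2$ is sufficient.

## V. Conclusion

On bounded-degree networks, least squares with one entry and boundedly many states per agent requires isoperimetric dimension two on the hosts, and is possible in every dimension above two. We have not decided whether dimension exactly two always suffices. Theorem 3 also leaves an $\varepsilon$ fraction of the agents without entries, restricts the aspect ratio of $A$, and has large constants. These questions, the dependence of the convergence rate on the layout, and directed networks remain for future work.

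## Appendix A. Proof of Theorem 1

At an equilibrium, $L_c\hat x=0$ and $L_R\hat y=0$. By connectivity, $x_{vj}=x_j$ and $y_{vi}=y_i$ do not depend on $v$. The image of the Laplacian of a connected graph consists of the vectors with zero sum. Hence the other two equilibrium equations can be solved for $\hat z$ and $\hat w$ exactly when
$$A^Ty=0,\qquad Ax-b-ny=0.$$
By Lemma 1, equilibria exist, and all have the form stated in the theorem.

Let $\Phi$ be the system matrix of (5). Then
$$\Phi+\Phi^T=-2\operatorname{diag}(L_c,0,L_R+\Theta,0).$$
Thus $\|e^{\Phi t}\|\le1$. No eigenvalue has positive real part, and the zero eigenvalue is non-defective.

Suppose that $(\hat x,\hat z,\hat y,\hat w)$ is an eigenvector for a purely imaginary $\lambda\ne0$. The matrix $L_R+\Theta$ is positive definite, since each $\mathcal R_i$ is connected and contains a host. The displayed identity therefore gives $L_c\hat x=0$ and $\hat y=0$. The second and fourth block rows give $\hat z=0$ and $\hat w=0$. The first then gives $\lambda\hat x=0$, a contradiction.

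All nonzero eigenvalues therefore have negative real part, and every trajectory converges exponentially to an equilibrium. ∎

## Appendix B. Proof of Theorem 2

Take an $n\times m$ matrix $Y$ all of whose minors are nonzero, such as a Cauchy matrix, and let $A$ be its pseudoinverse. The unique least squares solution is $x^*=Yb$.

Fix $S$ and let $\bar S=\mathcal V\setminus S$. Let $I(S)$ and $J(S)$ be the sets of rows and columns that have a host in $S$. The limiting map from inputs in $S$ to outputs in $\bar S$ is a submatrix of $Y$ with some rows and columns repeated. Its rank is $\min\{|I(S)|,|J(\bar S)|\}$.

For large $\zeta>0$, the Laplace transform of the output, multiplied by $\zeta$, is the image of the input under
$$\Psi(\zeta)=\operatorname{diag}(c_v^T)\,X\,\operatorname{diag}(g_v+\zeta k_v),\qquad X=(\zeta I-F)^{-1}.$$
The identity $(\zeta I-F)X=I$ gives
$$X_{\bar SS}=(\zeta I-F_{\bar S\bar S})^{-1}F_{\bar SS}X_{SS}.$$
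Hence the $(\bar S,S)$ block of $\Psi(\zeta)$ has rank at most $\operatorname{rank}F_{\bar SS}\le d|\partial S|$.

Restrict inputs and outputs to the hosts. These outputs converge, so their transforms are analytic for $\operatorname{Re}\zeta>0$, and the minors expressing the rank bound vanish on that half-plane. Letting $\zeta\downarrow0$ and applying the final value theorem gives
$$d|\partial S|\ge\min\{|I(S)|,|J(\bar S)|\}.$$
By symmetry, $d|\partial S|\ge\min\{|I(\bar S)|,|J(S)|\}$.

We may assume that $s=|S\cap U|\le mn/2$. Then $|J(\bar S)|\ge n/2$ and $|I(\bar S)|\ge m/2\ge n/2$. Since $|I(S)||J(S)|\ge s$, it follows that
$$d|\partial S|\ge\min\{\sqrt s,n/2\}\ge\sqrt{n/(2m)}\,\sqrt s.\qquad∎$$

## Appendix C. Proof of Lemma 2

The function $r$ is 1-Lipschitz, and fewer than $q$ points of $U$ lie at distance less than $r(v)$ from $v$. For $w\in U$, put
$$g_w(v)=\big(r(w)/2-\operatorname{dist}(v,w)\big)_+.$$
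Each $g_w$ is positive at fewer than $q$ points of $U$. If $g_w(v)>0$, then
$$r(v)\ge r(w)-\operatorname{dist}(v,w)>\operatorname{dist}(v,w).$$
So the vector $g(v)=(g_w(v))_{w\in U}$ has fewer than $q$ nonzero coordinates. With $p=\log(2q)$, every edge $vv'$ therefore satisfies
$$\|g(v)-g(v')\|_p\le(2q)^{1/p}\ell(vv')=2\ell(vv').$$

On nonnegative vectors, consider the homogeneous Mazur map $\Lambda(g)_w=g_w^p/\|g\|_p^{p-1}$, with $\Lambda(0)=0$. It satisfies $\|\Lambda(g)\|_1=\|g\|_p$. By Hölder's inequality, its derivative at $g\ne0$ in a direction $u$ has $\ell_1$ norm at most $p\|u\|_p+(p-1)\|u\|_p$. Hence $f(v)=\Lambda(g(v))$ satisfies
$$\|f(v)-f(v')\|_1\le4p\,\ell(vv'),\qquad \|f(u)\|_1\ge g_u(u)=r(u)/2\quad(u\in U). \tag{6}$$

For $z>0$, the set $S=\{v:f_w(v)>z\}$ contains fewer than $q\le\nu/2$ points of $U$. By (3), $|S\cap U|\le hq^{1-\alpha}|\partial S|$. Integration over $z$ gives
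$$\sum_{u\in U}f_w(u)\le hq^{1-\alpha}\sum_{vv'\in\mathcal E}|f_w(v)-f_w(v')|.$$
Summing over $w$ and using (6) proves the lemma. ∎

## Appendix D. Proof of Lemma 3

**Case 1: $s>\nu/10$.** We use the following theorem of [11]. If $K$ demands in an undirected graph send at most $\lambda|\partial S|$ across every cut, then they can be routed fractionally with load $O(\lambda\log 2K)$ on each edge.

Give each ordered pair in $U$ demand $1/\nu$. The demand across $S$ is at most
$$2\min\{|S\cap U|,|U\setminus S|\}\le2h\nu^{1-\alpha}|\partial S|.$$
Choose two independent uniform points of $U$ and join them by a path drawn from the resulting flow, using the trivial path if they coincide. Properties (i) and (ii) hold. Each vertex is visited with probability $O(1+\Delta h\nu^{1-\alpha}\log\nu)/\nu$, which gives (iii).

**Case 2: $s\le\nu/10$.** Put $q=\lceil4s\rceil\le\nu/2$ and $L=8hq^{1-\alpha}\log(2q)$.

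Consider routings in which each $u\in U$ sends $1/q$ along a path to each of $q$ distinct points of $U$. For any edge lengths, routing to the nearest points costs at most $L\sum_e\ell(e)$, by Lemma 2. By the minimax theorem, some mixture of these routings has load at most $L$ on every edge. We obtain random paths $\pi_u$ starting at $u$, with endpoint probabilities $P(u,w)\le1/q$, such that
$$\sum_{u\in U}\mathbb P(v\in\pi_u)\le1+\Delta L\qquad(v\in\mathcal V). \tag{7}$$

Replace $\pi_u$ by the trivial path with probability $1/2$. This preserves (7). The new endpoint matrix $P'=(I+P)/2$ has column sums $\psi(w)\ge1/2$.

Draw one such path from a uniform starting point. Draw a second from the same law, conditionally independently given the endpoint. Follow the first path forward and the second backward. Both ends of the resulting walk are uniform, and its transition matrix satisfies, entrywise,
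$$Q=P'\operatorname{diag}(\psi)^{-1}P'^T\le\tfrac12(I+P+P^T+PP^T)\le\tfrac12I+\tfrac{3}{2q}\mathbf 1\mathbf 1^T.$$
By induction, all entries of $Q^i$ are at most $2^{-i}+3/q$.

Let $W_s$ consist of $\lceil\log q\rceil$ successive steps of this kind. Then (i) holds, and (ii) follows from $4/q\le1/s$. By (7), each vertex is visited with probability at most $2\lceil\log q\rceil(1+\Delta L)/\nu$. This gives (iii), because $\theta>1-\alpha$ and $h\ge1/\Delta$. ∎

## Appendix E. Proof of Lemma 4

The first bound follows from $\sum_{\sigma'}\xi(\sigma')\le k$.

For the second, fix a leaf $\lambda$ and condition on $\lambda\in\sigma$. There are $2^l$ leaves $\lambda'$ whose last common ancestor with $\lambda$ has height $l+1$. Given the position of that ancestor, the branch to $\lambda'$ is independent of the position of $\lambda$. Its first walk ends at each vertex with probability at most $1/(M2^{\gamma l})$. The later transitions are doubly stochastic, so they preserve this bound.

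The numbers $\mathbb P(\lambda'\in\sigma'\mid\lambda\in\sigma)$, for $\sigma'\in\Sigma$, are thus at most $2^{-\gamma l}$ and sum to at most one. Their Euclidean norm is at most $2^{-\gamma l/2}$. Summing these vectors over all $\lambda'$, including $\lambda'=\lambda$, gives a vector of norm at most $C_1$. Multiplying by $\mathbb P(\lambda\in\sigma)=M/\nu$ and summing over $\lambda$ gives $\|\Gamma(\sigma,\cdot)\|\le C_1\varphi$. ∎

## Appendix F. Proof of Theorem 3

Constants in this proof depend only on $\alpha,\beta,\varepsilon,\Delta$. We may assume that $\nu$ exceeds any such constant, since otherwise all row and column sets can be taken equal to $\mathcal V$.

It suffices to prove the following claim for $0<\varepsilon<1/4$.

*Claim.* If $2\le m,n\le2\nu^\beta$ and $mn\le(1-\varepsilon)\nu$, then there is a layout of the stated congestion, with hosts in $U$, having at least $(1-\varepsilon)m$ rows and $(1-\varepsilon)n$ columns.

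Indeed, let $m_0,n_0\le\nu^\beta$ and $m_0n_0\le(1-4\varepsilon)\nu$. Put $m=\lceil m_0/(1-\varepsilon)\rceil$ and $n=\lceil n_0/(1-\varepsilon)\rceil$. Then
$$mn\le(1-4\varepsilon)(1-\varepsilon)^{-2}\nu+O(\nu^\beta)\le(1-\varepsilon)\nu.$$
Applying the claim and deleting surplus rows and columns gives the theorem with $4\varepsilon$ in place of $\varepsilon$.

**Step 1: Parameters.** Choose $\theta,\theta',\gamma,c$ with
$$1-\alpha<\theta<\theta'<1-\beta,\qquad 2<\gamma<1/\theta',\qquad 0<c\le\min\{\tfrac12(\tfrac12-\theta),\,1-\gamma\theta\}.$$
This is possible because $1-\beta<1/2$. Choose a positive integer $t_0$ so large that
$$\sum_{t\ge t_0}2^{-ct/2}\le\frac\varepsilon{10},\qquad \sum_{t\ge t_0}6C_12^{-ct/8}\le\frac1{20}, \tag{8}$$
$$2^{-ct/8}+2^{2-t}\le2^{-ct/9}\le\frac1{16}\qquad(t\ge t_0). \tag{9}$$
Then choose $\omega_0\ge2$ with
$$6C_1(2/\omega_0)^{1/2}\le16^{-t_0}/20. \tag{10}$$

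The construction has stages $t\in\{0\}\cup\{t_0,\dots,T\}$, where $T=\lceil(\log\nu)^{2/3}\rceil$. Put $M_t=2^t$, and put $\omega_t=2^{ct}$ for $t\ge t_0$. Let $k$ be the power of two in $(\nu^{\theta'}/2,\nu^{\theta'}]$. Since $M_T=\nu^{o(1)}$, every stage satisfies
$$M_tk^\gamma\le\nu,\qquad \max\{m,n\}\,k\sqrt{M_t}\le\nu. \tag{11}$$

**Step 2: Cells and trees.** Walk around a spanning tree of $\mathcal G$, omitting the final return. Each vertex occurs at most $\Delta$ times. Order $U$ by first occurrence. From this order take mutually disjoint blocks of consecutive elements, called *cells*:

- The family $\Sigma_0$ consists of $\lceil(1-\varepsilon)\nu\rceil$ cells of size one.
- For $t\ge t_0$, the family $\Sigma_t$ consists of $\lceil2^{-ct/2}\nu/M_t\rceil$ cells of size $M_t$.

By (8), there is room for all these cells. The *segment* of a cell is the part of the walk between the first occurrences of its first and last elements. It is connected and contains the cell. Each vertex lies on at most $\Delta$ segments in total.

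Put $\rho_t=|\Sigma_t|M_t/\nu$ and $B_t=\lceil mn/|\Sigma_t|\rceil$. Then
$$\rho_0\ge\tfrac12,\quad B_0=1,\qquad \rho_t\ge2^{-ct/2},\quad B_t\le4^t\quad(t\ge t_0). \tag{12}$$

For each stage, create $m$ *row bundles* and $n$ *column bundles* of $M_t$-trees with $k$ leaves. Each row bundle has $a_t$ trees and each column bundle has $a_t'$ trees, where
$$a_t=\left\lceil\frac{\omega_t\nu}{mk\sqrt{M_t}}\right\rceil,\qquad a_t'=\left\lceil\frac{\omega_t\nu}{nk\sqrt{M_t}}\right\rceil.$$
All trees are independent. By (11), $a_t,a_t'\ge\omega_t$. The total number of row leaves in stage $t$ lies between $\omega_t\nu/\sqrt{M_t}$ and twice this number. The same holds for column leaves.

**Step 3: Pruning.** Give a walk *rank* $t+l$ if it belongs to stage $t$ and leads to a node of height $l$. By Lemma 3(iii), the expected number of row walks of stage $t$ and height $l$ through a given vertex is at most
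$$2\omega_t\nu M_t^{-1/2}2^{-l}\cdot\frac{C_0h(M_t2^{\gamma l})^\theta}{\nu}\le2C_0\omega_0h\,2^{-c(t+l)}.$$
Summing, the expected number of row walks of rank at least $r$ through a given vertex is at most $C_2h2^{-cr/2}$, for a constant $C_2$.

Let $D=\lceil C_3(h+\log(N/\nu))\rceil$, where $C_3$ is a large constant. Call a row walk of rank $r$ *blocked* if one of its vertices is visited by at least $D$ other row trees through walks of rank at least $r$.

For independent events whose probabilities sum to at most $z$, the probability that at least $D$ occur is at most $z^D/D!$. A walk of rank $r$ visits a given vertex with probability at most $C_0h2^r/\nu$. Independence of the trees and a union bound over vertices give
$$\mathbb P(\text{blocked})\le\frac N\nu\,C_0h2^r\,\frac{(C_2h2^{-cr/2})^D}{D!}\le\frac{2^{-r}}{2\omega_0}. \tag{13}$$
The last inequality holds once $D\ge2eC_2h$, $D\ge4/c$ and $2^D\ge2\omega_0C_0hN/\nu$. Since $h\ge1/\Delta$, a large $C_3$ ensures all three.

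Call a leaf *live* if no walk between it and its root is blocked, and *dead* otherwise. By (13), a leaf of stage $t$ is dead with probability at most
$$2^{-t}/\omega_0\le1/\omega_t. \tag{14}$$

The unblocked row walks through any vertex belong to at most $D$ trees. To see this, take one of least rank among them and apply the definition of blocking.

Prune the column trees in the same way, using only column trees to define blocking. The pruned row and column families remain independent.

**Step 4: Each stage assigns most bundle pairs to cells.** Fix a stage and omit its index. A *meeting* is a row leaf and a column leaf of this stage that lie in the same cell of $\Sigma$. It is live if both leaves are live. Regard the meetings as the edges of a bipartite multigraph, with the $mn$ pairs of a row bundle and a column bundle on one side and $\Sigma$ on the other.

In the notation of Lemma 4, the degree $Z$ of a bundle pair has mean
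$$\mu=aa'|\Sigma|\varphi^2\ge\omega^2\rho\,\nu/(mn)\ge\omega^2\rho.$$
Independence of the trees, Lemma 4 and the identity $|\Sigma|\varphi=\rho k$ give
$$\mathbb EZ^2\le\sum_{\sigma,\sigma'}\big(a^2\varphi^2+a\Gamma(\sigma,\sigma')\big)\big(a'^2\varphi^2+a'\Gamma(\sigma,\sigma')\big)
\le\mu^2+\frac{\mu^2}\rho\Big(\frac1a+\frac1{a'}\Big)+C_1^2\mu.$$
Therefore
$$\operatorname{Var}Z/\mu^2\le3C_1^2/(\omega\rho). \tag{15}$$

The degree $Z'$ of a cell has mean $\mu'=\mu mn/|\Sigma|$. It is the product of the independent numbers of row leaves and column leaves in the cell. Each factor has mean at least $\omega$. Each has variance at most $C_1$ times its mean, since $\Gamma(\sigma,\sigma)\le C_1\varphi$. Therefore
$$\operatorname{Var}Z'/\mu'^2\le(1+C_1/\omega)^2-1\le3C_1^2/\omega. \tag{16}$$

A given row leaf and a given column leaf meet with probability $\rho M/\nu$. By (14) and the independence of the two families, they meet with one of them dead with probability at most $2M/(\omega\nu)$. The expected number of meetings that are not live is thus at most $2\mu mn/(\omega\rho)$.

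Give every meeting weight $1/\mu$, so that the expected total weight is $mn$. Reduce the weights until each bundle pair has total weight at most one and each cell has total weight at most $\mu'/\mu\le B$. This loses at most $(Z-\mu)_+/\mu$ at a pair and $(Z'-\mu')_+/\mu$ at a cell. Then discard the meetings that are not live. By (15), (16) and $\omega\rho\ge1$, the expected total loss is at most $6C_1(\omega\rho)^{-1/2}mn$.

By integrality of bipartite flows, there is an integral assignment at least as large as the remaining weight. Thus all but a fraction $f_t$ of the bundle pairs of stage $t$ can be assigned to cells in which they have a live meeting, with at most $B_t$ pairs per cell, where
$$\mathbb Ef_t\le6C_1(\omega_t\rho_t)^{-1/2}.$$
For $t\ge t_0$, this is at most $6C_12^{-ct/4}$. By Markov's inequality, (8) and (10), with probability at least $9/10$,
$$f_0\le16^{-t_0}\quad\text{and}\quad f_t\le2^{-ct/8}\quad(t_0\le t\le T). \tag{17}$$

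**Step 5: Serving every pair.** At each stage, attach the row bundles to the rows $1,\dots,m$ by a uniformly random bijection, and do the same for columns. These bijections are independent of each other and of the trees. In this step, condition on trees and assignments satisfying (17).

At stage zero, a pair $(i,j)$ is *served* by the cell assigned to its bundle pair, if there is one. Since $B_0=1$, no cell serves two pairs. Let $H$ be the set of unserved pairs. For $t=t_0,\dots,T$, perform two operations.

1. Simultaneously delete every row with more than $8^{-t}n$ pairs in $H$ and every column with more than $8^{-t}m$ pairs in $H$. Remove their pairs from $H$.
2. Reveal the bijections of stage $t$. Serve a pair of $H$ by the cell assigned to its bundle pair, provided there is such a cell and no other pair of $H$ is sent to it. Remove the served pairs from $H$.

Let $\delta_t$ be the value of $|H|/(mn)$ just before stage $t$, and let $\delta_{T+1}$ be its final value. The first operation deletes at most $8^t\delta_tm$ rows and $8^t\delta_tn$ columns.

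In the second operation, a given pair of $H$ is sent to a uniform bundle pair $p$, which is unassigned with probability $f_t$. Condition on $p$ and fix another bundle pair $p'$. If $p'$ shares the row bundle of $p$, its preimage lies in $H$ with probability at most $8^{-t}n/(n-1)$. If it shares the column bundle, the bound is $8^{-t}m/(m-1)$. Otherwise the bound is $8^{-t}mn/((m-1)(n-1))$. Each is at most $4\cdot8^{-t}$.

By (9), (12) and (17), the given pair remains unserved with probability at most
$$f_t+4B_t8^{-t}\le2^{-ct/9}\le1/16.$$
Hence $\mathbb E\delta_{t+1}\le2^{-ct/9}\mathbb E\delta_t$, and in particular $\mathbb E\delta_t\le16^{-t}$.

The expected fraction of deleted rows is at most $\sum_{t\ge t_0}2^{-t}\le\varepsilon/10$, and likewise for columns. Each fraction exceeds $\varepsilon$ with probability at most $1/10$. Since $T^2\ge(\log\nu)^{4/3}$, the expected final size of $H$ is at most
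$$\nu\,2^{-(c/9)\sum_{t=t_0}^Tt}\le1/10$$
for large $\nu$.

So, with conditional probability at least $7/10$, at least $(1-\varepsilon)m$ rows and $(1-\varepsilon)n$ columns survive, and every surviving pair is served by a cell of its own.

**Step 6: Joining the trees.** For each row and each column, list the roots of all attached trees in order of stage and index. Join consecutive roots by a *link*, drawn independently from the law of $W_\nu$ conditioned on those endpoints.

We estimate the links without the conditioning of Step 5. By Lemma 3(i) and (ii), the endpoints of $W_\nu$ are independent and uniform. Given the bijections, all roots are independent and uniform. The links in odd positions of the lists are therefore independent copies of $W_\nu$, and so are those in even positions.

The total number of trees is at most $\sum_t4\omega_t\nu/(k\sqrt{M_t})=O(\nu^{1-\theta'})$. The expected number of links through a vertex is thus at most $C_4h\nu^{\theta-\theta'}$, for a constant $C_4$ independent of $C_3$. If $C_3$ is large enough, the probability that some vertex lies on at least $D$ links of one parity is at most
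$$2N\,\frac{(C_4h\nu^{\theta-\theta'})^D}{D!}\le\frac{2N}{\nu}\,2^{-D}\,\nu^{1-(\theta'-\theta)D}\le\frac1{10}.$$

The failure probabilities in Steps 4–6 sum to at most $1/2$. Fix a successful outcome. For each surviving row $i$, let $\mathcal R_i$ be the union of

- its links,
- the walks from its roots to its live leaves, and
- the segments of the cells serving its surviving pairs.

This set is connected, because each such cell contains a live leaf of the row. Define $\mathcal C_j$ in the same way.

Let $v_{ij}$ be any element of the cell serving $(i,j)$. These hosts are distinct and lie in $U\cap\mathcal R_i\cap\mathcal C_j$. At any vertex, trees contribute at most $2D$ sets, links at most $2D$, and segments at most $2\Delta$. The congestion is at most $4D+2\Delta$, which proves the claim. ∎

## Appendix G. Proof of Corollary 2

(i) Tessera and Tointon [19, Theorem 1.10], with radius equal to the diameter, prove the following. Let $p\ge1$. If a finite connected vertex-transitive graph satisfies $N\ge(\operatorname{diam}\mathcal G)^p$, then every $S$ with $|S|\le N/2$ has at least $c_p|S|^{1-1/p}$ outside neighbors, where $c_p>0$ depends only on $p$.

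Take $1/p=1/2-\eta$. Then $h_{1/2+\eta}(\mathcal V)$ is bounded, and Corollary 1(ii) applies.

(ii) By Corollary 1(i), there is a set $U$ with $\nu=\Omega(N)$ and $h_{1/2}(U)=O(1)$. Apply Lemma 2 with unit lengths, $\alpha=1/2$ and $q=\lfloor\nu/2\rfloor$. It shows that some ball of radius $r=O(\sqrt N\log N)$ has $\Omega(N)$ vertices. By transitivity, so does every ball of radius $r$.

A geodesic realizing the diameter carries the centers of at least $\operatorname{diam}\mathcal G/(2r+1)$ disjoint such balls. Only boundedly many can be disjoint, so $\operatorname{diam}\mathcal G=O(\sqrt N\log N)$. ∎
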